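\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hb}{\mathcal{H}^{\beta}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Wb}{\bar W_1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title{What is a gradient worth?\\ Minimax rates for distributional Sobolev training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional Sobolev training learns the law of a random return from samples of the return and its pathwise gradient. Its purpose is sample efficiency, but the number of samples that a gradient can save has not been determined. We find the minimax rate, in the supremum $1$-Wasserstein metric, for a random function of $d$ variables with $\beta$-H\"older paths, when every sample carries $m$ partial derivatives. The return need not have a density. For $m\ge1$, accuracy $\eps$ takes $\eps^{-E}$ samples up to logarithms, where $E=\max\{2+(d-1)/\beta,\ 1+d-m+m/\min(\beta,2)\}$. Our bounds match up to constants unless $m=d-1$. When only first derivatives are bounded, one partial derivative removes exactly one dimension and the others leave the exponent unchanged. The gain comes entirely from the dependence between return and gradient: knowing the exact law of the gradient field does not improve the rate. Yet their joint law is harder to learn than the return law is without gradients. Finally, a fitted form of Sobolev temporal difference attains the optimal rate from one-step transitions.
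\end{abstract}

\section{Introduction}

A differentiable simulator reports an outcome together with its sensitivity to the input under the same noise. A critic in reinforcement learning (RL) can be trained on both. Two bodies of theory bear on how much this should help:
\begin{itemize}
\item \textbf{Learning with derivatives.} Sobolev training fits values and gradients simultaneously (Czarnecki et al., 2017; D'Oro \& Ja\'skowski, 2020). When the target is a \emph{mean}, derivative data are known to improve nonparametric rates (Hall \& Yatchew, 2007).
\item \textbf{Learning distributions.} Distributional RL targets the whole law of the return (Bellemare et al., 2017). From \emph{values alone}, a law that depends in a Lipschitz way on $d$ inputs is learned at rate $n^{-1/(d+2)}$ (Dombry et al., 2023).
\end{itemize}
Debes \& Tuytelaars (2026) combine the two ideas. They bootstrap the joint law of the return and its action-gradient, prove contraction results for the resulting Sobolev Bellman operator, and report empirical gains. They also define a more expensive \emph{complete} operator, which includes the state-gradient. Contraction, however, does not compare sample sizes. We therefore ask: \emph{how many samples does a pathwise gradient save when the target is a distribution, and which part of the joint law is responsible?}

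The theory for means does not settle this. A distribution function is the mean of an indicator, and the pathwise derivative of an indicator vanishes wherever it exists.

\paragraph{Paper contributions}
We determine the minimax rate for every path smoothness $\beta\ge1$ and every number of observed partial derivatives (Theorem~\ref{thm:main}). This tells us when the complete operator has a statistical advantage. We show that gradients help only when paired with their returns (Theorem~\ref{thm:unpaired}), although the law of the pair can only be learned much more slowly (Theorem~\ref{thm:joint}). We then carry the rate over to policy evaluation from differentiable transitions (Theorem~\ref{thm:td}).

\section{Background}

\subsection{Notation and smooth random functions}
Fix $d\ge2$ and $0\le m\le d$. We write $x=(s,a)\in\R^{d-m}\times\R^m$, where $a$ collects the coordinates in which derivatives are observed. For the action-gradient, or \emph{incomplete}, operator, $s$ is the state and $a$ the action. The complete operator corresponds to $m=d$, and ordinary distributional RL to $m=0$.

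For $\beta\ge1$, let $\Hb(L)$ be the set of functions $z:\R^d\to\R$ whose derivatives $D^iz$, $0\le i\le\lfloor\beta\rfloor$, are continuous and bounded by $L$ in operator norm. If $\beta$ is not an integer, we also require $D^{\lfloor\beta\rfloor}z$ to be $(\beta-\lfloor\beta\rfloor)$-H\"older with constant $L$. A reparameterized return is a random element $Z$ of $\Hb(L)$. The case $\beta=1$ is the regularity assumed by Debes \& Tuytelaars (2026). Throughout,
\[
b=\min(\beta,2).
\]

\subsection{Return laws and the supremum-Wasserstein metric}
The \emph{return law} and the \emph{Sobolev law} of $Z$ are
\[
\eta_Z(x)=\Law[Z(x)],\qquad \eta^S_Z(x)=\Law[Z(x),\nabla_aZ(x)].
\]
On $\X=[-1,1]^d$ we compare such maps by $\Wb(\eta,\eta')=\sup_{x\in\X}W_1(\eta(x),\eta'(x))$. On the real line, $W_1$ equals the $L^1$ distance between distribution functions.

\section{A new estimation problem}

Let $q$ be a known density on $[-2,2]^d$, bounded above and away from zero. Draw $X_1,\dots,X_n$ from $q$ and copies $Z_1,\dots,Z_n$ of $Z$, all independently. The learner sees each copy at one point only:
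\begin{equation}\label{eq:data}
(X_i,Y_i,G_i)=\bigl(X_i,\ Z_i(X_i),\ \nabla_aZ_i(X_i)\bigr),\qquad i=1,\dots,n.
\end{equation}
These are the data produced by $n$ differentiable rollouts with fresh noise. The minimax risk is
\[
R_n(m)=\inf_{\hat\eta}\ \sup_Z\ \E\,\Wb(\hat\eta,\eta_Z),
\]
where $Z$ ranges over all random elements of $\Hb(L)$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d$, $\beta$, $L$ and the bounds on $q$. All rate statements are for large $n$.

\section{Theoretical results}

Let $\lambda_n=\log n$ if $m\le1$, and $\lambda_n=1$ if $m\ge2$. Define
\begin{equation}\label{eq:rate}
\boxed{\ \eps_n(m)=\Bigl(\frac{\lambda_n}{n}\Bigr)^{\frac{\beta}{2\beta+d-\min(m,1)}}+n^{-\frac{1}{1+d-m+m/b}}.\ }
\end{equation}
Upper bounds are proved in Appendix~\ref{app:upper} and lower bounds in Appendix~\ref{app:lower}.

\begin{theorem}[Minimax rate of distributional Sobolev training]\label{thm:main}
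For all $\beta\ge1$ and $m\ne d-1$,
\[
R_n(m)\asymp\eps_n(m).
\]
For $m=d-1$, we have $\eps_n(m)\lesssim R_n(m)\lesssim\eps_n(m)\log n$.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& values only, $m=0$ & incomplete, $1\le m<d$ & complete, $m=d$\\
\midrule
$\beta=1$ & $d+2$ & $d+1$ & $d+1$\\
$\beta=2$ & $d+1$ & $d+1-m/2$ & $(d+3)/2$\\
$\beta\to\infty$ & $d+1$ & $d+1-m/2$ & $(d+2)/2$\\
\bottomrule
\end{tabular}
\caption{The exponent $E$ for which accuracy $\eps$ takes $\eps^{-E}$ samples, up to logarithms.}
\end{table}

\noindent\textbf{Incomplete versus complete.}\quad
For $\beta=1$, a gradient is worth exactly one dimension. A single partial derivative delivers the whole improvement in the exponent, so the state-gradient adds nothing to it. For $\beta>1$ and at least two state coordinates, the complete gradient gives a strictly smaller exponent than the action-gradient. With action-gradients alone, smoothness beyond $\beta=2$ does not lower the exponent.

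\medskip
One might hope for the same gain from separate models of the return and of its gradient. This fails even if the gradient model is perfect.

\begin{theorem}[Unpaired gradients do not help]\label{thm:unpaired}
Suppose the learner observes $(X_i,Y_i)_{i\le n}$, and is also told the function $x\mapsto\E Z(x)$ and the exact law of the whole random field $x\mapsto\nabla_xZ(x)$. The minimax risk for $\eta_Z$ is still of order $\eps_n(0)$.
\end{theorem}

The pairing is thus essential. It is natural to guess that the gain then comes from learning the Sobolev law accurately, but this is false too.

\begin{theorem}[The Sobolev law is harder]\label{thm:joint}
For $\beta\ge2$ and $m\ge2$, with the data \eqref{eq:data},
\[
\inf_{\hat\eta}\ \sup_Z\ \E\,\Wb(\hat\eta,\eta^S_Z)\asymp n^{-1/(d+m+1)}.
\]
The lower bound holds for all $\beta\ge1$ and $m\ge1$.
\end{theorem}

\noindent\textbf{Interpretation.}\quad
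Take $\beta\ge2$ and $2\le m<d$. The exponent is $d+1$ for the return law without gradients, $d+1-m/2$ for the return law with gradients, and $d+1+m$ for the Sobolev law. Bounding the joint $\Wb$ error and then passing to the first marginal therefore gives a worse guarantee than discarding the gradients. A useful analysis must exploit the fact that the second component is the \emph{derivative} of the first.

\section{Approach}\label{sec:approach}

We estimate the distribution function $F_{x_0}$ of $Z(x_0)$. The construction has three parts: (i) a decomposition by resolution in the return variable $y$, (ii) extrapolated samples, which control the fine resolutions, and (iii) a control variate for the coarse ones. We rescale so that $L=1$, and let $x=(s,a)$ denote the offset of a sample from $x_0$.

\medskip\noindent\textbf{Resolution levels.}\quad
Choose $\eps=2^{-J}$ with $\eps\le\eps_n(m)<2\eps$. Put $h=2^{-\lceil J/\beta\rceil}$ and $\ell_j=2^{-j}$ for $0\le j\le J$. Level $j$ is \emph{coarse} if $\ell_j\ge h$, and \emph{fine} otherwise. Let $k$ be a real, even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set
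\[
k_\ell(y)=\ell^{-1}k(y/\ell),\qquad H_\ell(y)=\int_{-\infty}^yk_\ell,\qquad \psi_0=H_1,\qquad\psi_j=H_{\ell_j}-H_{2\ell_j}\quad(j\ge1).
\]
The sum $\sum_j\psi_j=H_\eps$ is a smoothed step function. To average over inputs we use
\[
K_{u,v}(x)=\prod_{i\le d-m}k_{u/4}(s_i)\prod_{i\le m}k_v(a_i).
\]

\noindent\textbf{Extrapolated samples.}\quad
If a path has value $z$ and $a$-gradient $g$ at offset $x$, then $z-a\cdot g$ is its value at $x_0$ up to $O(|s|+|a|^b)$. A sample therefore stays informative over a longer range in $a$ than in $s$. We use the kernel $K_j=K_{h,h}$ at coarse levels and $K_j=K_{\ell_j,v_j}$ at fine levels, where $\delta=1/(4d\beta)$ and
\begin{equation}\label{eq:band}
v_j=\min\bigl\{h\tau_j,\ \ell_j^{1/2}(\eps/\ell_j)^\delta\bigr\},\qquad
\tau_j=\begin{cases}(\eps/\ell_j)^\delta,&m\le d-2,\\ 1,&m=d-1,\\ (\ell_j/h)^\delta,&m=d.\end{cases}
\end{equation}
The small powers make the errors summable over levels.

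\medskip\noindent\textbf{Transport control variate.}\quad
For every $C^1$ path $z$, smooth $\psi$, and smooth compactly supported $V:\R^d\to\R^m$, integration by parts gives
\begin{equation}\label{eq:cv}
\int\Bigl[\dv_aV(x)\,\psi(y-z(x))-V(x)\cdot\nabla_az(x)\,\psi'(y-z(x))\Bigr]dx=0.
\end{equation}
We can thus trade a narrow kernel for a wide one without bias, by measuring the probability flux through the return level $y$. Set $U_j=0$ at fine levels, and at coarse levels set
\begin{equation}\label{eq:U}
U_j(x)=a\int_h^{\ell_j}K_{h,t}(x)\,\frac{dt}{t},\qquad\text{so that}\qquad\dv_aU_j=K_{h,h}-K_{h,\ell_j}.
\end{equation}
The second identity follows from $\dv_a(aK_{h,t})=-t\,\partial_tK_{h,t}$. Terms containing $a$, $g$ or $U_j$ are absent when $m=0$.

\medskip\noindent\textbf{Algorithm summary.}\quad
Fix a smooth $\chi:\R^d\to[0,1]$, supported in $\X$ and equal to $1$ on $[-\frac12,\frac12]^d$. Define
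\begin{align}
\Phi_j(x,z,g;y)&=\chi K_j\,\psi_j(y-z+a\cdot g)-\dv_a(\chi U_j)\,\psi_j(y-z)+\chi\,(U_j\cdot g)\,\psi_j'(y-z),\label{eq:Phi}\\
\hat F_{x_0}(y)&=\frac1n\sum_{i=1}^n\frac1{q(X_i)}\sum_{j=0}^J\Phi_j(X_i-x_0,Y_i,G_i;y).\notag
\end{align}
Finally, we select from a finite list of smooth random functions the one whose distribution functions are closest to $\hat F$ (Proposition~\ref{prop:upper}). The output is a differentiable generative critic, so it can be bootstrapped.

\section{Results for reinforcement learning}

Fix a policy. One simulator step is a random pair $(r,f)$, where $r(x)$ is the reward and $f(x)\in\X$ is the next state--action pair. We assume that $r$ and the coordinates of $f$ lie in $\Hb(L)$ with $L\ge1$, and that $f$ is $\kappa$-Lipschitz with $\kappa\ge1$. The law $\eta^\pi$ of the $\gamma$-discounted return is the fixed point of the usual distributional Bellman operator $T_\pi$. The learner observes $n$ independent \emph{differentiable transitions}
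\[
\bigl(X,\ r(X),\ f(X),\ \nabla_ar(X),\ \partial_af(X)\bigr),\qquad X\sim q\ \text{ independent of }(r,f).
\]
\emph{Fitted Sobolev temporal difference} starts from $Z^{(0)}=0$. In round $t$ it takes a fresh batch of transitions, draws an independent copy of $Z^{(t-1)}$ for each, and forms the Sobolev backup of Debes \& Tuytelaars (2026):
\begin{equation}\label{eq:backup}
Y=r(X)+\gamma Z^{(t-1)}(f(X)),\qquad G=\nabla_ar(X)+\gamma\,\partial_af(X)^{\top}\nabla Z^{(t-1)}(f(X)).
\end{equation}
The estimator of Section~\ref{sec:approach}, applied to the triples $(X,Y,G)$, returns $Z^{(t)}$.

\begin{theorem}[Optimality of fitted Sobolev temporal difference]\label{thm:td}
Let $0<\gamma<\kappa^{-\beta}$. The minimax $\Wb$ risk for $\eta^\pi$ from $n$ differentiable transitions satisfies the bounds of Theorem~\ref{thm:main}, with constants that also depend on $\gamma$ and $\kappa$. Fitted Sobolev temporal difference attains the upper bound.
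\end{theorem}

The proof is given in Appendix~\ref{app:td}. The Wasserstein contraction theorem for the incomplete operator assumes a Lipschitz coupling of state-gradients. We need no such assumption, because \eqref{eq:cv} holds for every differentiable critic, whether or not its gradient law is accurate.

The Jacobians must come from the environment. Those obtained by differentiating a world model fitted to ordinary transitions are functions of $m=0$ data, and remain subject to the lower bound $\eps_n(0)$.

\section{Related works}

\textbf{Estimation with derivative data}\quad
Hall \& Yatchew (2007) and Dai \& Chien (2017) obtain improved rates for regression functions. We know of no earlier minimax result for conditional laws with derivative data. Several of our ingredients have precedents. Qu \& Fu (2014) use gradients to create extrapolated samples. Identity \eqref{eq:cv} is the weak form of the transport equation for pathwise derivatives (Jankowiak \& Obermeyer, 2018). Recovering a distribution function from it resembles the recovery of an indicator from sampled normals in Poisson surface reconstruction (Kazhdan et al., 2006). The function $k$ is a flat-top kernel (Politis \& Romano, 1999).

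\medskip\noindent\textbf{Distributional regression}\quad
Dombry et al.\ (2023) treat $W_1$-H\"older conditional laws under an integrated risk. The local empirical measure behind the upper bound of Theorem~\ref{thm:joint} is standard (B\'en\'ezet et al., 2024). Tang \& Yang (2025) obtain rates for smooth conditional densities and also separate coarse from fine scales. Recent minimax results include Park et al.\ (2026) for Wasserstein loss and Kunkel et al.\ (2026) for scoring rules. These works use values only. We place smoothness on paths, which allows atoms, and Theorem~\ref{thm:main} appears to be new for $\beta>1$ even when $m=0$. One of our lower bounds uses a random coefficient model (Beran \& Hall, 1992).

\medskip\noindent\textbf{Distributional policy evaluation}\quad
Zhang et al.\ (2023) and Rowland et al.\ (2024) study finite state spaces. Wu et al.\ (2023) and Hong et al.\ (2025) analyze fitted evaluation with function approximation, without gradients. Our error propagation across rounds is the usual one for fitted methods.

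\section{Conclusion, limitations and future work}

Pathwise gradients reduce the sample complexity of distributional learning by a polynomial factor, whose exponent we have determined. The reduction depends on keeping each gradient attached to its return, and it does not require their joint law to be learned accurately.

A logarithmic gap remains for $m=d-1$. We assume known smoothness, a known design density, and queries in the interior of the design region. The estimator $\hat F$ is explicit, but the final selection of a critic is not computationally efficient. We have not shown that training with a kernel loss, as Debes \& Tuytelaars (2026) do, reaches these rates. Adaptive designs and risks averaged over inputs may have different exponents.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
M.~Bellemare, W.~Dabney, R.~Munos. A distributional perspective on reinforcement learning. \emph{ICML}, 2017.

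C.~B\'en\'ezet, Z.~Cheng, S.~Jaimungal. Learning conditional distributions on continuous spaces. arXiv:2406.09375, 2024.

R.~Beran, P.~Hall. Estimating coefficient distributions in random coefficient regressions. \emph{Ann.\ Statist.}, 1992.

W.~Czarnecki, S.~Osindero, M.~Jaderberg, G.~\'Swirszcz, R.~Pascanu. Sobolev training for neural networks. \emph{NeurIPS}, 2017.

X.~Dai, P.~Chien. Minimax optimal rates of estimation in functional ANOVA models with derivatives. arXiv:1706.00850, 2017.

B.~Debes, T.~Tuytelaars. Distributional value gradients for stochastic environments. \emph{ICLR}, 2026. arXiv:2601.20071.

C.~Dombry, T.~Modeste, R.~Pic. Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975, 2023.

P.~D'Oro, W.~Ja\'skowski. How to learn a useful critic? Model-based action-gradient-estimator policy optimization. \emph{NeurIPS}, 2020.

N.~Fournier, A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab.\ Theory Relat.\ Fields}, 2015.

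P.~Hall, A.~Yatchew. Nonparametric estimation when data on derivatives are available. \emph{Ann.\ Statist.}, 2007.

S.~Hong, J.~Wang, Z.~Qi, R.~Wong. A principled path to fitted distributional evaluation. arXiv:2506.20048, 2025.

M.~Jankowiak, F.~Obermeyer. Pathwise derivatives beyond the reparameterization trick. \emph{ICML}, 2018.

M.~Kazhdan, M.~Bolitho, H.~Hoppe. Poisson surface reconstruction. \emph{Symposium on Geometry Processing}, 2006.

L.~Kunkel, M.~Trabs, T.~Gneiting. Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385, 2026.

S.~Park, K.-S.~Moon, H.~Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

I.~Pinelis, A.~Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab.\ Appl.}, 1986.

D.~Politis, J.~Romano. Multivariate density estimation with general flat-top kernels of infinite order. \emph{J.\ Multivariate Anal.}, 1999.

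H.~Qu, M.~Fu. Gradient extrapolated stochastic kriging. \emph{ACM Trans.\ Model.\ Comput.\ Simul.}, 2014.

M.~Rowland, L.~K.~Wenliang, R.~Munos, C.~Lyle, Y.~Tang, W.~Dabney. Near-minimax-optimal distributional reinforcement learning with a generative model. arXiv:2402.07598, 2024.

R.~Tang, Y.~Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504, 2025.

A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

R.~Wu, M.~Uehara, W.~Sun. Distributional offline policy evaluation with predictive error guarantees. \emph{ICML}, 2023.

L.~Zhang, Y.~Peng, J.~Liang, W.~Yang, Z.~Zhang. Estimation and inference in distributional reinforcement learning. arXiv:2309.17262, 2023.
\par}

\appendix

\section{Upper bounds}\label{app:upper}

We bound the bias of $\hat F$ in Section~\ref{app:bias} and its fluctuations in Section~\ref{app:var}, then conclude in Section~\ref{app:concl}. Recall that $L=1$, and put $I=[-1,1]$. Our choices give $J\lesssim\log n$, $\eps\le h\le\eps^{1/\beta}\le2h$ and, by \eqref{eq:rate},
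\begin{equation}\label{eq:Gamma}
\Gamma:=\lambda_nh^{\min(m,1)-d}+\eps^{1-(d-m)-m/b}\lesssim n\eps^2.
\end{equation}
Let $\Lambda=\log n$ if $m=d-1$, and $\Lambda=1$ otherwise.

\subsection{Bias}\label{app:bias}

\begin{lemma}[Reproduction of one path]\label{lem:rep}
Let $\ell,v\in(0,1]$ and $w=\max(\ell,v)$, and let $\psi$ be $H_\ell$ or $H_\ell-H_{2\ell}$. For $z\in\Hb(1)$ put $\tilde z(x)=z(x)-a\cdot\nabla_az(x)$. For every fixed integer $M\ge1$,
\[
\boxed{\ \Bigl\|\int K_{\ell,v}(x)\bigl[\psi(\cdot-\tilde z(x))-\psi(\cdot-z(0))\bigr]dx\Bigr\|_{L^1(\R)}\lesssim w^\beta+\ell\,(w^2/\ell)^M.\ }
\]
\end{lemma}

\begin{proof}
For $i\ge1$, the function $\psi^{(i)}$ is Schwartz, has spectrum in $[-2/\ell,2/\ell]$, and satisfies $\|\psi^{(i)}\|_1\lesssim\ell^{1-i}$.

\smallskip\noindent\textbf{Step 1: Reduce to a polynomial.}
Let $P$ be the Taylor polynomial of $z$ at $0$ of degree $\lceil\beta\rceil-1$, and let $\tilde P=P-a\cdot\nabla_aP$. On all of $\R^d$ we have $|z-P|\lesssim|x|^\beta$ and $|\nabla z-\nabla P|\lesssim|x|^{\beta-1}$. Hence $|\tilde z-\tilde P|\lesssim|x|^\beta$, and replacing $\tilde z$ by $\tilde P$ costs $O(\int|K_{\ell,v}||x|^\beta)=O(w^\beta)$. The terms linear in $a$ cancel, so
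\[
\tilde P(x)=z(0)+B\cdot s+Q(x).
\]
Here $|B|\le1$, and $Q$ has bounded coefficients and only monomials of degree at least two.

\smallskip\noindent\textbf{Step 2: Expand in $Q$.}
Translate $y$ so that $z(0)=0$. Taylor's formula with integral remainder gives
\[
\Bigl\|\psi(\cdot-B\cdot s-Q)-\sum_{i<M}\frac{(-Q)^i}{i!}\psi^{(i)}(\cdot-B\cdot s)\Bigr\|_1\lesssim|Q|^M\ell^{1-M}.
\]
Since $\int|K_{\ell,v}||Q|^M\lesssim w^{2M}$, this remainder contributes $O(\ell(w^2/\ell)^M)$.

\smallskip\noindent\textbf{Step 3: The remaining terms vanish.}
For $|\omega|\le2/\ell$, the Fourier transform of $K_{\ell,v}$ equals $1$ in a neighborhood of $(\omega B,0)$. Taking Fourier transforms in $y$, we obtain for every polynomial $R$ and every $i\ge1$
\[
\int K_{\ell,v}(x)R(x)\,\psi^{(i)}(y-B\cdot s)\,dx=R(0)\,\psi^{(i)}(y).
\]
With $R=Q^i$, this removes the terms $i\ge1$. With $R=1$, it shows that $\int K_{\ell,v}[\psi(y-B\cdot s)-\psi(y)]dx$ has zero derivative in $y$. That function is integrable, so it is zero.
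\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
Uniformly in $x_0\in\X$, we have $\|\E\hat F_{x_0}-F_{x_0}\|_{L^1(I)}\lesssim\eps\Lambda$.
\end{lemma}

\begin{proof}
The support of $\chi(\cdot-x_0)$ lies in the design cube. By \eqref{eq:cv}, the last two terms of \eqref{eq:Phi} together contribute zero to the mean. Writing $z=Z(x_0+\cdot)$, we get
\[
\E\hat F_{x_0}(y)=\sum_j\E\int\chi K_j\,\psi_j(y-\tilde z(x))\,dx.
\]
All bandwidths are at most $h$ and $k$ is Schwartz. Removing $\chi$ therefore costs $O(Jh^{\beta+1})=O(\eps)$.

Apply Lemma~\ref{lem:rep} with $M=\lceil1/\delta\rceil$, noting that $\int K_j=1$. The coarse levels share the kernel $K_{h,h}$, and their $\psi_j$ add up to $H_h$. Together they contribute $O(h^\beta+h^{M+1})=O(\eps)$.

At a fine level let $w_j=\max(\ell_j,v_j)$. By \eqref{eq:band},
\[
\sum_{j\text{ fine}}w_j^\beta\le\sum_{j\text{ fine}}\bigl(\ell_j^\beta+h^\beta\tau_j^\beta\bigr)\lesssim\eps\Lambda.
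\]
Also $\ell_j\le\eps^{1/\beta}\le(\eps/\ell_j)^{2\delta}$, so $w_j^2/\ell_j\le(\eps/\ell_j)^{2\delta}$. The second terms in Lemma~\ref{lem:rep} thus add up to at most $\sum_j\ell_j(\eps/\ell_j)^2\lesssim\eps$.

Hence $\E\hat F_{x_0}$ is within $O(\eps\Lambda)$ of $\E H_\eps(\cdot-Z(x_0))$. Finally, $\|H_\eps-\mathbf 1_{[0,\infty)}\|_1\lesssim\eps$.
\end{proof}

\subsection{Fluctuations}\label{app:var}

\begin{lemma}[Uniform stochastic error]\label{lem:var}
We have $\E\sup_{x_0\in\X}\|\hat F_{x_0}-\E\hat F_{x_0}\|_{L^1(I)}\lesssim\eps\Lambda$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Envelopes.}
At a coarse level, \eqref{eq:U} turns \eqref{eq:Phi} into
\begin{align*}
\Phi_j={}&\chi K_{h,h}\bigl[\psi_j(y-z+a\cdot g)-\psi_j(y-z)\bigr]\\
&+(\chi K_{h,\ell_j}-\nabla_a\chi\cdot U_j)\,\psi_j(y-z)+\chi\,(U_j\cdot g)\,\psi_j'(y-z).
\end{align*}
Take norms in $y$ over $I$ when $j=0$, and over $\R$ when $j\ge1$. For $p\in\{1,2\}$ and $|g|\le1$, we obtain $\|\Phi_j(x,z,g;\cdot)\|_p\lesssim\ell_j^{1/p}e_j(x)$, where
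\[
e_j=|K_{h,\ell_j}|+\frac{|a||K_{h,h}|+|U_j|}{\ell_j}\quad\text{(coarse)},\qquad e_j=|K_j|\quad\text{(fine)}.
\]
Put $S_j=\ell_j\int e_j^2$. We will use that $\|K_{u,v}\|_2^2\asymp\|K_{u,v}\|_\infty\asymp u^{m-d}v^{-m}$, and that multiplication by $|a|$ scales either norm by $O(v)$.

\smallskip\noindent\textbf{Step 2: Coarse levels.}
Minkowski's inequality gives $\|U_j\|_2\lesssim h^{(m-d)/2}\int_h^{\ell_j}t^{-m/2}dt$. For $m\ge2$, we bound $t^{-m/2}$ by $h^{3/4-m/2}t^{-3/4}$. It follows that
\begin{equation}\label{eq:Sc}
S_j\lesssim\begin{cases}\ell_jh^{-d},&m=0,\\ h^{1-d},&m=1,\\ h^{1-d}(h/\ell_j)^{1/2},&m\ge2.\end{cases}
\end{equation}
In each case the sum over coarse levels is $O(\Gamma)$. Similarly, $\|U_j\|_\infty\lesssim h^{m-d}\int_h^{\ell_j}t^{-m}dt\lesssim h^{1-d}\log n$ for $m\ge1$. Thus $\ell_j\|e_j\|_\infty\lesssim\Gamma\log n$ for every $m$.

\smallskip\noindent\textbf{Step 3: Fine levels.}
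Here $S_j\asymp\ell_j\|e_j\|_\infty\asymp\ell_j^{1-(d-m)}v_j^{-m}$. Since $\min(h,\sqrt\eps)\asymp\eps^{1/b}$, \eqref{eq:band} yields
\[
S_j\lesssim\begin{cases}
\eps^{1-(d-m)-m/b}\,(\eps/\ell_j)^{d-m-1-\delta m},&m\le d-2,\\
h^{1-d}+\eps^{-m/2},&m=d-1,\\
h^{1-d}(\ell_j/h)^{1-\delta d}+\eps^{1-d/2}(\eps/\ell_j)^{d/2-1-\delta d},&m=d.
\end{cases}
\]
In the middle case each term is $O(\Gamma)$. Because $\delta d\le1/4$, the other cases give geometric sums of order at most $\Gamma$. This needs a separate check only for the last term when $m=d=2$, whose sum is $O(\eps^{-2\delta})=O(h^{-1})$.

\smallskip\noindent\textbf{Step 4: One query point.}
Let $\xi=q(X_1)^{-1}\sum_j\Phi_j(X_1-x_0,Y_1,G_1;\cdot)$. For $j\ge1$, the spectrum of $\Phi_j$ in $y$ lies in $\{1/2\le\ell_j|\omega|\le2\}$. These sets have bounded overlap. Plancherel's theorem therefore gives $\E\|\xi\|_{L^2(I)}^2\lesssim\sum_jS_j\lesssim\Gamma\Lambda$. By independence and \eqref{eq:Gamma},
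\[
\E\|\hat F_{x_0}-\E\hat F_{x_0}\|_{L^1(I)}\lesssim\sqrt{\Gamma\Lambda/n}\lesssim\eps\Lambda.
\]
In the $L^1$ norm we have
\begin{equation}\label{eq:weak}
\|\xi\|_{L^1(I)}\lesssim\Gamma\log^2n,\qquad\bigl(\E\|\xi\|^2_{L^1(I)}\bigr)^{1/2}\lesssim\sum_j\sqrt{\ell_jS_j}\lesssim\sqrt{\Gamma/\log n}.
\end{equation}
For the last inequality, note that at coarse levels \eqref{eq:Sc} gives $S_j\lesssim\Gamma/\log n$ if $m\le1$, and $\ell_jS_j\lesssim\Gamma\sqrt{h\ell_j}$ if $m\ge2$. At fine levels $S_j\lesssim\Gamma$ and $\ell_j<h$, and $h$ decays polynomially in $n$.

\smallskip\noindent\textbf{Step 5: All query points.}
We use Bernstein's inequality in a separable Banach space (Pinelis \& Sakhanenko, 1986). Let $\bar\xi$ be the average of $n$ i.i.d.\ centered vectors with norm at most $B$ and mean squared norm at most $\sigma^2$. Then, with probability at least $1-e^{-t}$,
\[
\|\bar\xi\|\le\E\|\bar\xi\|+C\bigl(\sigma\sqrt{t/n}+Bt/n\bigr).
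\]
The map $x_0\mapsto\hat F_{x_0}\in L^1(I)$ has a deterministic Lipschitz bound that is polynomial in $n$. Up to an error $1/n$, the supremum can thus be taken over a grid of polynomial size. A union bound and \eqref{eq:weak} show that this adds $O(\sqrt{\Gamma/n}+\Gamma\log^3n/n)=O(\eps)$ to the expectation.
\end{proof}

\subsection{Upper bounds in Theorems~\ref{thm:main}--\ref{thm:joint}}\label{app:concl}

\begin{proposition}[Estimation by a smooth critic]\label{prop:upper}
Let $\mathcal C\subset\Hb(L)$. There is an estimator $\hat Z$, selected from a finite list of $\mathcal C$-valued random functions, such that $\E\,\Wb(\eta_{\hat Z},\eta_Z)\lesssim\eps_n(m)\Lambda$ for every $\mathcal C$-valued $Z$.
\end{proposition}

\begin{proof}
The maps $\eta_Z$ are uniformly Lipschitz from $\X$ into the compact space of laws on $I$. By Arzel\`a--Ascoli, those arising from $\mathcal C$-valued $Z$ contain a finite $1/n$-net for $\Wb$. Select the member whose distribution functions $F'$ minimize $\sup_x\|F'_x-\hat F_x\|_{L^1(I)}$. Its error is at most $2\sup_x\|\hat F_x-F_x\|_{L^1(I)}+1/n$. Apply Lemmas~\ref{lem:bias} and~\ref{lem:var}.
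\end{proof}

This proves the upper bound in Theorem~\ref{thm:main} and, with $m=0$, the one in Theorem~\ref{thm:unpaired}.

For Theorem~\ref{thm:joint}, partition $\X$ into cubes of side $u\asymp n^{-1/(d+m+1)}$, and use the empirical law of $(Y_i,G_i)$ in each cube. Since $\beta\ge2$, the map $\eta^S_Z$ is Lipschitz, so the bias is $O(u)$. With probability at least $1-1/n$, every cube holds $N\gtrsim nu^d\asymp u^{-(m+1)}$ samples. In dimension $m+1\ge3$, an empirical law on a bounded set has expected $W_1$ error $O(N^{-1/(m+1)})$ (Fournier \& Guillin, 2015, Theorem~1). By McDiarmid's inequality, taking the maximum over cubes adds $O(\sqrt{\log n/N})$. Both terms are $O(u)$. \qed

\section{Lower bounds}\label{app:lower}

\subsection{Preamble}
We use two standard reductions (Tsybakov, 2009, Theorems 2.12 and 2.5).
\begin{itemize}
\item \textbf{Assouad.} Suppose that targets indexed by $\sigma\in\{0,1\}^N$ are at distance at least $\alpha$ times their Hamming distance. If flipping one bit changes the law of the data by at most $1/2$ in total variation, the minimax risk is at least $\alpha N/8$.
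\item \textbf{Fano.} Suppose that targets indexed by $0,\dots,N$, with $N\ge2$, are pairwise at least $\alpha$ apart. If the data laws satisfy $\mathrm{KL}(P_i\|P_0)\le\frac1{10}\log N$ for all $i$, the minimax risk is $\gtrsim\alpha$.
\end{itemize}
It suffices to construct paths in $\Hb(L')$ for some fixed $L'$, since we may rescale them. Below, $c>0$ is a small constant, and $\chi_0$ is a smooth compactly supported function equal to $1$ on a neighborhood of $[-2,2]^d$.

\subsection{A moving distribution function}

\begin{lemma}\label{lem:lb1}
For every $m$, we have $R_n(m)\gtrsim n^{-\beta/(2\beta+d-1)}$.
\end{lemma}

\begin{proof}
We may assume that the full gradient is observed.

\smallskip\noindent\textbf{Step 1: Construction.}
Let $(A,B)\in\R\times\R^d$ have a compactly supported density with a smooth square root, such that the density of $A$ is bounded below on $[0,1]$. Put $Z^0(x)=\chi_0(x)(A+B\cdot x)$. Let $N=\lceil n^{1/(2\beta+d-1)}\rceil$ and $h=1/N$. Take a smooth $\varphi\ge0$ with compact support in $\{|x|<1\}\times(0,1)$ and $\varphi(0,\cdot)\not\equiv0$. Set
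\[
u_\sigma(x,y)=ch^\beta\sum_{i=0}^{N-1}\sigma_i\,\varphi(x/h,\ y/h-i),\qquad Z^\sigma(x)=Z^0(x)+u_\sigma(x,Z^0(x)).
\]
The derivatives of $Z^\sigma-Z^0$ of order $j\le\lfloor\beta\rfloor+1$ are $O(h^{\beta-j})$. Hence $Z^\sigma\in\Hb(L')$.

\smallskip\noindent\textbf{Step 2: Information.}
Fix $x$ in the design cube. The pair $(Z^0(x),\nabla Z^0(x))$ has a density with bounded support and Lipschitz square root, uniformly in $x$. The pair for $Z^\sigma$ is its image under
\[
(y,g)\mapsto\bigl(y+u_\sigma,\ (1+\partial_yu_\sigma)g+\nabla_xu_\sigma\bigr).
\]
Since $|\nabla u_\sigma|\lesssim ch^{\beta-1}$, this is a diffeomorphism for small $c$. Its Jacobian determinant is $(1+\partial_yu_\sigma)^{d+1}$, and it moves bounded points by $O(ch^{\beta-1})$. It preserves each slab $\{ih\le y\le(i+1)h\}$, on which it depends only on $\sigma_i$. It is the identity if $|x|\ge h$.

Flipping $\sigma_i$ thus changes the square root of the density of one observation by $O(ch^{\beta-1})$, on a set of $(x,y,g)$ of volume $O(h^{d+1})$. For $n$ observations, the squared Hellinger distance is $O(c^2nh^{2\beta+d-1})=O(c^2)$. The total variation distance is then at most $1/2$.

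\smallskip\noindent\textbf{Step 3: Separation.}
On $[ih,(i+1)h]$, the distribution function of $Z^\sigma(0)$ depends only on $\sigma_i$. Its two versions are ordered, and their $L^1$ distance is $ch^\beta\,\E\varphi(0,A/h-i)\gtrsim ch^{\beta+1}$. Assouad's bound gives risk $\gtrsim h^\beta$.
\end{proof}

\subsection{A hidden correlation}

\begin{lemma}\label{lem:lb2}
For $m\le1$, we have $R_n(m)\gtrsim(\log n/n)^{\beta/(2\beta+d-m)}$.
\end{lemma}

\begin{proof}
Let $h=(\log n/n)^{1/(2\beta+d-m)}$. Take $N\asymp h^{m-d}$ bumps $u_i(s)=ch^\beta\varphi((s-s^i)/h)$ with disjoint supports and centers $s^i\in[-\frac12,\frac12]^{d-m}$. Here $\varphi$ is smooth and compactly supported, with $0\le\varphi\le\varphi(0)=1$. Put
\[
Z(x)=A+\sum_i\theta_iu_i(s),\qquad\theta_i\in\{-1,1\}.
\]
Under hypothesis $0$, $A$ is uniform on $[-1,1]$, the signs are uniform, and all are independent. Under hypothesis $i$, this law is multiplied by $1+\theta_i\zeta(A)$. Here $\zeta\not\equiv0$ is smooth and supported in $(-\frac12,\frac12)$, with $|\zeta|\le\frac12$ and $\int\zeta=0$. The law of $A$ and the law of the sign vector are the same under all hypotheses.

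We have $\nabla_aZ=0$. With $u=u_i(s)$, the densities of $Z(x)$ under hypotheses $i$ and $0$ differ by $\frac14[\zeta(y-u)-\zeta(y+u)]$. This difference is $O(u)$, and it is supported where the density under hypothesis $0$ equals $\frac12$. Bounding KL by $\chi^2$ for each observation gives $\mathrm{KL}(P_i\|P_0)\lesssim c^2nh^{2\beta+d-m}=c^2\log n$.

At $x=(s^i,0)$, all hypotheses other than $i$ give the same law. Integrating the density difference shows that hypothesis $i$ is at $W_1$ distance $\asymp ch^\beta$ from that law. Fano's bound applies for small $c$.
\end{proof}

\subsection{Oscillations erased by random coefficients}\label{app:osc}

The last two lower bounds share a construction. Let $p\ge1$, let $M=3d$, and let $1/\eps$ be an integer. Fix a nonzero $\varphi\in C_c^\infty((0,1)^p)$. Divide $[0,1]^p$ into $N=\eps^{-p}$ cubes with lower corners $w_i$, and put
\[
\varphi_i(w)=\varphi((w-w_i)/\eps),\qquad\Delta_i=(\eps\partial)^M\varphi_i,
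\]
where $\partial$ is the derivative in the last coordinate. Let $W$ have density $1+c\sum_i\sigma_i\Delta_i$ on $[0,1]^p$. The test function $\eps\sum_i(\sigma_i-\sigma'_i)\Delta_i$ is $O(1)$-Lipschitz. It shows that these laws are separated in $W_1$ by $\gtrsim c\eps^{p+1}$ times the Hamming distance. By Assouad's bound,
\begin{equation}\label{eq:crit}
\parbox{0.82\linewidth}{the risk for $\Law[W]$ is $\gtrsim\eps$ whenever one flip changes the law of one observation by at most $1/(2n)$ in total variation.}
\end{equation}

\begin{lemma}[Smoothing directions]\label{lem:smooth}
Let $C$ be a random vector with a fixed smooth, compactly supported density $\varrho$. Let $V$ be a linear map, and let $u_i=Vc_i$ with $|c_i|\lesssim1$ for $i\le j\le M$. Then the distribution $(u_1\cdot\nabla)\cdots(u_j\cdot\nabla)\Law[VC]$ is a signed measure of total variation $O(1)$.
\end{lemma}

\begin{proof}
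By integration by parts, it is the push-forward under $V$ of $(c_1\cdot\nabla)\cdots(c_j\cdot\nabla)\varrho$.
\end{proof}

In what follows, the coefficient vector $C$ has such a density and is independent of $W$.

\begin{lemma}\label{lem:lb3}
If $m=0$ or $\beta>1$, then $R_n(m)\gtrsim n^{-1/(1+d-m+m/b)}$.
\end{lemma}

\begin{proof}
Take $p=1$ and
\[
Z(x)=W+\chi_0(x)\bigl(C_s\cdot s+C_a\cdot a+C_0|a|^b\bigr).
\]
These paths lie in $\Hb(L')$, and $Z(0)=W$. The observation at $x$ has the form $(W,0)+V_xC$, with $V_x$ linear. The bounded coefficients $C_s=s/|s|$, $C_a=b|a|^{b-2}a$ and $C_0=-1$ are mapped by $V_x$ to
\[
(t,0),\qquad t=|s|+(b-1)|a|^b.
\]
A flip changes the law of this observation by $\pm c\,(\Delta_i\otimes\delta_0)*\Law[V_xC]$. We may leave the $M$ derivatives on $\varphi_i$, or move them onto $\Law[V_xC]$ by Lemma~\ref{lem:smooth}. The total variation is therefore $O(c\eps\min\{1,(\eps/t)^M\})$.

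Now integrate over $x$, rescaling $s$ by $\eps$ and $a$ by $\eps^{1/b}$. Since $M>d$, the result is $O(c\eps^{1+d-m+m/b})$. Apply \eqref{eq:crit} with $1/\eps=\lceil n^{1/(1+d-m+m/b)}\rceil$.
\end{proof}

\subsection{Lower bounds in Theorems~\ref{thm:main}--\ref{thm:joint}}

\begin{proof}[Theorem~\ref{thm:main}]
The first term of \eqref{eq:rate} follows from Lemma~\ref{lem:lb2} if $m\le1$, and from Lemma~\ref{lem:lb1} if $m\ge2$. The second follows from Lemma~\ref{lem:lb3}, unless $\beta=1$ and $m\ge1$. In that case it equals $n^{-1/(d+1)}$ and follows from Lemma~\ref{lem:lb1}.
\end{proof}

\begin{proof}[Theorem~\ref{thm:unpaired}]
Use Lemmas~\ref{lem:lb2} and~\ref{lem:lb3} with $m=0$. In the first, $\nabla Z$ depends only on the signs, and $\E Z=0$. In the second, $\nabla Z$ depends only on $C$, and $\E W$ does not depend on $\sigma$ because $M\ge2$. Within each family, the extra information is thus the same under all hypotheses.
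\end{proof}

\begin{proof}[Theorem~\ref{thm:joint}]
In Section~\ref{app:osc}, take $p=m+1$ and write $W=(A,D)\in\R\times\R^m$. Put
\[
Z(x)=A+\chi_0(x)\Bigl(D\cdot a+\sum_{|\nu|\in\{2,3\}}C_\nu x^\nu\Bigr),
\]
so that $\eta_Z^S(0)=\Law[W]$. The observation at $x\ne0$ is equivalent to
\[
(y,g)=(Z-a\cdot\nabla_aZ,\ \nabla_aZ)=W+V_xC.
\]
We exhibit two polynomials in $x'$ with bounded coefficients, together with their images under $V_x$. Let $e$ be the unit vector of the coordinate $a_m$. Let $S$ be a symmetric orthogonal matrix with $Sx=|x|e$, and let $\theta=x/|x|$. Then
\[
\tfrac12x'^{\top}Sx'\ \longmapsto\ u=|x|\,(-a_m/2,\ e),\qquad 3|x|(\theta\cdot x')^2-2(\theta\cdot x')^3\ \longmapsto\ (|x|^3,0).
\]
Expand the $M$th power of
\[
\eps\partial=\frac{\eps}{|x|}\,u\cdot\nabla+\frac{a_m}2\,\eps\partial_y.
\]
By Lemma~\ref{lem:smooth}, each factor of the first kind costs $O(\eps/|x|)$. Each factor of the second kind costs $O(|x|)$ if left on $\varphi_i$, or $O(\eps/|x|^2)$ if moved onto $\Law[V_xC]$. The smaller of these two costs is $O(\eps^{1/3})$. A flip therefore changes the law at $x$ by
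\[
O\bigl(c\eps^{m+1}\min\{1,(\eps/|x|+\eps^{1/3})^M\}\bigr)
\]
in total variation. Since $M=3d$, the integral over the design cube is $O(c\eps^{d+m+1})$. Apply \eqref{eq:crit} with $1/\eps=\lceil n^{1/(d+m+1)}\rceil$.
\end{proof}

\section{Proof of Theorem~\ref{thm:td}}\label{app:td}

\textbf{Step 1: An invariant class of critics.}
Write $|z|_i=\sup_x\|D^iz(x)\|$ for integers $i$. For noninteger $\beta$, let $|z|_\beta$ be the H\"older seminorm of $D^{\lfloor\beta\rfloor}z$. In the chain rule for $D^i(z\circ f)$, the only term containing $D^iz$ is $D^iz(f)[Df,\dots,Df]$. The other terms involve lower derivatives of $z$ and bounded derivatives of $f$. In the H\"older seminorm, composition with $f$ contributes a further factor $\kappa^{\beta-\lfloor\beta\rfloor}$ to the leading term. Hence, for $\alpha\in\{0,\dots,\lfloor\beta\rfloor\}\cup\{\beta\}$,
\[
|r+\gamma z\circ f|_\alpha\le L+\gamma\kappa^\alpha|z|_\alpha+C\sum_{1\le i<\alpha}|z|_i.
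\]
Define successively $L_\alpha=(L+C\sum_{1\le i<\alpha}L_i)/(1-\gamma\kappa^\alpha)$, and let $L'=\max_\alpha L_\alpha$. The class
\[
\mathcal C=\{z\in\Hb(L'):\ |z|_\alpha\le L_\alpha\text{ for all }\alpha\}
\]
contains $0$ and is preserved by every map $z\mapsto r+\gamma z\circ f$. We use Proposition~\ref{prop:upper} with this class in every round.

\medskip\noindent\textbf{Step 2: Error propagation.}
Run $N=\lceil\log n/\log(1/\gamma)\rceil$ rounds, with batch sizes $n_t=\lfloor n/(2(N-t+1)^2)\rfloor$. These add up to at most $n$. Conditionally on earlier rounds, \eqref{eq:backup} gives data of the form \eqref{eq:data} for the $\mathcal C$-valued random function $r+\gamma Z^{(t-1)}\circ f$. Its return law is $T_\pi\eta_{Z^{(t-1)}}$. Both exponents in \eqref{eq:rate} are at most $1/2$, so
\[
\E\,\Wb\bigl(\eta_{Z^{(t)}},T_\pi\eta_{Z^{(t-1)}}\bigr)\lesssim\eps_{n_t}(m)\Lambda\lesssim(N-t+1)\,\eps_n(m)\Lambda.
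\]
The operator $T_\pi$ is a $\gamma$-contraction for $\Wb$ (Bellemare et al., 2017, Lemma~3). Therefore
\[
\E\,\Wb(\eta_{Z^{(N)}},\eta^\pi)\lesssim\gamma^N+\eps_n(m)\Lambda\sum_{i\ge0}(i+1)\gamma^i\lesssim\eps_n(m)\Lambda.
\]

\noindent\textbf{Step 3: Lower bound.}
Let $Z$ range over the families of Lemmas~\ref{lem:lb1}, \ref{lem:lb2} and~\ref{lem:lb3}, rescaled so that $\chi Z\in\Hb(L)$. Put $r=\chi Z$, and let $f$ be constant, equal to a boundary point of $\X$. Since $\chi$ vanishes there, all rewards after the first are zero. Thus $\eta^\pi=\eta_Z$ on $[-\frac12,\frac12]^d$, which contains every point at which those lemmas separate their hypotheses. A differentiable transition is a function of an observation \eqref{eq:data}, so the same lower bounds apply. \qed

\end{document}
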